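# Convergence Rate Bounds for Weakly Non-Quadratic Convex Problems Under Power Law Spectral Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On quadratic problems obeying a power-law spectral condition with exponent $\zeta$, the optimal worst-case loss after $n$ gradient steps is of order $n^{-2\zeta}$. Velikanov and Yarotsky asked whether this rate survives weak non-quadratic perturbations. We show that in general it does not, even for convex losses. We impose the spectral condition on the Hessian at the minimizer and assume that the variation of the Hessian is sufficiently small in the Hölder norm of order $s$. For every $\zeta>1$ and $s>0$ we find the optimal convergence exponent among methods that move in the span of past gradients. For Lipschitz Hessians it equals $2(3+\zeta)/(5-\zeta)<2\zeta$ if $1<\zeta<3$, and $2\zeta$ if $\zeta\ge3$. For $s<1$ it never exceeds $2+4s$. The lower bound holds on a single function at all steps.

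Two further examples concern the classical algorithms. An arbitrarily weak $C^\infty$ perturbation can reduce the exponent of Gradient Descent, Steepest Descent and Heavy Ball, with any nonnegative coefficients, to at most $2+\eta$ for any given $\eta>0$, however large $\zeta$ is. For $\zeta\le1/2$, the Heavy Ball schedule that is optimal for the exact power law diverges exponentially under an arbitrarily weak analytic perturbation.

**Keywords:** power-law spectrum, source condition, lower bounds, non-quadratic perturbation, Heavy Ball, acceleration

## 1 Introduction

Large optimization problems are often studied through the quadratic approximation of the loss at a minimizer. If the spectrum of this approximation accumulates at zero, convergence is governed by the amount of loss carried by the small eigenvalues. Velikanov and Yarotsky (2024), cited below as [VY], assume that the eigenvalues below $\lambda$ carry loss $O(\lambda^\zeta)$. They show that Heavy Ball with a schedule derived from Jacobi polynomials then achieves
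$$L(w_n)=O(n^{-2\zeta}),\tag{1}$$
and that the exponent cannot be improved without further assumptions.

Their analysis represents the iterates by polynomials of a fixed operator, so it requires an exactly quadratic loss. They nevertheless observe the same acceleration when training a neural network, and their conclusion asks whether (1) is retained under weak non-quadratic perturbations.

General convex theory does not answer this question. For $\zeta>1$ it guarantees $O(n^{-2})$, while quadratic examples only exclude rates faster than $n^{-2\zeta}$. We determine where the true exponent lies between these values.

**Our contribution.** We consider convex losses whose Hessian differs from its value at the minimizer by at most $\epsilon$ in the Hölder norm of order $s$.

1. For all $\zeta>1$ and $s,\epsilon>0$, we construct one loss on which every method moving in the span of past gradients has $L(w_n)=\Omega(n^{-2\zeta_*})$. The exponent $\zeta_*$ is given in Table 1. It is strictly smaller than $\zeta$ unless $s\ge1$ and $\zeta\ge1+2/s$.
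2. We attain this bound by methods with predefined coefficients, assuming that $\epsilon$ is small when $s\ge1$ and $\zeta>3$. The bounds match up to a constant factor, except at one or two values of $\zeta$ for each $s$. At those values we lose an arbitrarily small power of $n$.
3. We show that methods whose steps are nonnegative combinations of negative gradients cannot guarantee any exponent above 2, whatever $\zeta$, $s$ and $\epsilon$ are.
4. For Jacobi schedules with limiting learning rate above 3, we give a one-dimensional example with a sharp threshold between convergence and exponential divergence.

**Paper organization.** Section 2 gives the assumptions and the classes of algorithms. Section 3 summarizes the results. Section 4 contains the precise statements and the main constructions. Earlier work is discussed in Appendix A, and the remaining proofs are in Appendices B and C.

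## 2 The setting

### 2.1 Problem definition and spectral assumptions

**The assumptions.** Let $L$ be a $C^2$ function on a real Hilbert space, with $0\preceq\nabla^2L\preceq I$ and a minimizer $w_*$ at which $L(w_*)=0$. Optimization starts at $w_0=0$. Write
$$L(w)=\tfrac12\langle w-w_*,A(w-w_*)\rangle+R(w),\qquad A=\nabla^2L(w_*).$$
Let $P_\lambda$ be the spectral projector of $A$ for $[0,\lambda]$. The **spectral condition** is the main condition of [VY], applied to the quadratic part:
$$w_*\perp\ker A,\qquad \rho([0,\lambda]):=\|P_\lambda A^{1/2}w_*\|^2\le\lambda^\zeta\quad(0\le\lambda\le1).\tag{2}$$

Write $s=k+\sigma$ with an integer $k\ge0$ and $0<\sigma\le1$. For an operator-valued function $F$, put
$$\|F\|_s=\max\Big\{\max_{0\le i\le k}\sup_x\|D^iF(x)\|,\ \sup_{x\ne y}\frac{\|D^kF(x)-D^kF(y)\|}{\|x-y\|^\sigma}\Big\},$$
using operator norms. The **weak perturbation condition** is
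$$\|\nabla^2R\|_s\le\epsilon.\tag{3}$$
Thus $s=1$ describes a Lipschitz Hessian. We denote the class of all such problems by $\mathcal F(\zeta,s,\epsilon)$. Directly from the definitions,
$$\mathcal F(\zeta,s,\epsilon)\subset\mathcal F(\zeta',s',2\epsilon)\qquad(\zeta'\le\zeta,\ s'\le s).\tag{4}$$
Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\zeta,s,\epsilon$.

**Consequences of the spectral condition.** For $\zeta>1$ put $\gamma=(\zeta-1)/2$. By (2), the spectral component of $w_*$ in $(\lambda,2\lambda]$ has norm $\lesssim\lambda^\gamma$. Summing over dyadic intervals gives, for $0<\lambda\le1$ and $m\ne\gamma$,
$$\|P_\lambda w_*\|\lesssim\lambda^\gamma,\qquad\|A^{-m}(I-P_\lambda)w_*\|\lesssim\max(1,\lambda^{\gamma-m}),\tag{5}$$
with constants depending only on $\zeta,m$. Conversely, if $\|P_\lambda w_*\|\le\lambda^\gamma$ for all $\lambda$, then (2) holds.

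### 2.2 Optimization algorithms

**Span methods** are those satisfying
$$w_{n+1}\in\operatorname{span}\{\nabla L(w_0),\dots,\nabla L(w_n)\}.$$
The coefficients may depend on $L$ in any way. If they depend only on $\zeta,s,\epsilon$ and the total number of steps, we call them *predefined*. All algorithms in [VY] are span methods.

**Cumulative methods** are those satisfying
$$w_{n+1}=w_n-\sum_{j=0}^n t_{nj}\nabla L(w_j),\qquad t_{nj}\ge0,\tag{6}$$
again with arbitrary dependence of the coefficients on $L$. They include Gradient Descent (GD), Steepest Descent (SD), and Heavy Ball (HB),
$$w_{n+1}=w_n-\alpha_n\nabla L(w_n)+\beta_n(w_n-w_{n-1}),\qquad w_{-1}=w_0,$$
with any $\alpha_n,\beta_n\ge0$. In particular, they include the Fletcher–Reeves version of Conjugate Gradients (CG).

**Jacobi scheduled HB** [VY, Section 4.3] has parameters $a,b>-\frac12$ and $r>0$. It is defined by $\beta_0=0$ and
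$$\alpha_n=r\frac{(2n+a+b+1)(2n+a+b+2)}{2(n+a+1)(n+a+b+1)},\qquad\beta_n=\frac{n(n+b)(2n+a+b+2)}{(n+a+1)(n+a+b+1)(2n+a+b)}.\tag{7}$$
The choice $(a,b,r)=(\zeta,0,2)$ is optimal for the quadratic problem with $\rho([0,\lambda])=\lambda^\zeta$.

**Known results that we use.** On a quadratic problem, the least loss of a span method at step $n$ is the CG loss
$$\mathcal E_n=\min\{\tfrac12\|A^{1/2}p(A)w_*\|^2:\ \deg p\le n,\ p(0)=1\}.$$

* **(K1)** If $\rho([0,\lambda])=\lambda^\zeta$ on $[0,1]$, then $\mathcal E_n\asymp n^{-2\zeta}$ [VY, Theorem 4.4].
* **(K2)** For $\nu>0$ and non-integer $\zeta>1$, there is a quadratic problem with a finite-norm solution, eigenvalues $O(k^{-\nu})$, and $\mathcal E_n=\Theta(n^{-(2+\nu)\zeta})$ [VY, Theorem 4.12].
* **(K3)** Let $F$ be convex, with a $\Lambda$-Lipschitz gradient and a minimizer $x_*$. Then $N$ steps of Nesterov's accelerated gradient method (NAG), started at $x$, give a point $x'$ with $F(x')-F(x_*)\le2\Lambda\|x-x_*\|^2/N^2$. The coefficients of the method depend only on $\Lambda$ (Nesterov, 1983; Beck and Teboulle, 2009, Theorem 4.4).

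## 3 Overview of results

**Table 1.** For $\zeta>1$ and small $\epsilon>0$, the optimal exponent of span methods on $\mathcal F(\zeta,s,\epsilon)$ is $2\zeta_*$. The formulas agree where their ranges meet.

| Range | $\zeta_*$ | Comparison with (1) |
|---|---|---|
| $1<\zeta\le\min(3,\,1+2/s)$ | $\dfrac{2+s+s\zeta}{2+3s-s\zeta}$ | slower if $\zeta<1+2/s$ |
| $s<1$ and $\zeta\ge3$ | $1+2s$ | slower, independent of $\zeta$ |
| $s\ge1$ and $\zeta\ge1+2/s$ | $\zeta$ | same exponent |

**A window in which the exponent drops.** In the first row,
$$\zeta-\zeta_*=\frac{(\zeta-1)(2+s-s\zeta)}{2+3s-s\zeta}.$$
For $s\ge1$, the exponent therefore drops exactly in the window $1<\zeta<1+2/s$. For example, with a Lipschitz Hessian and $\zeta=2$, the optimal rate is $n^{-10/3}$ instead of $n^{-4}$. No finite order of smoothness closes the window.

**Saturation below Lipschitz regularity.** If $s<1$, no span method can guarantee a rate faster than $n^{-2-4s}$. This holds even when $w_*$ is an eigenvector of $A$ with eigenvalue $1/2$, so that one GD step solves the unperturbed problem.

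**Classical algorithms are not optimal.** Table 1 always gives $2\zeta_*>2$, whereas cumulative methods cannot guarantee any exponent above 2. A cumulative method cannot withdraw the weight it has given to an early, perturbed gradient. Our optimal methods can, because they keep referring back to the initial point.

**Small exponents.** For $\zeta\le1$, condition (2) does not bound $\|w_*\|$, and we do not study the optimal rate. We do show that the schedule $(\zeta,0,2)$ can diverge under analytic perturbations whenever $\zeta\le1/2$. This range contains the value $\zeta\approx0.25$ measured in [VY] for MNIST.

## 4 Upper and lower bounds: detailed results

### 4.1 Hiding curvature near the minimizer

Our main construction changes the Hessian at the minimizer of a difficult quadratic problem without changing any gradient that the method sees. The next lemma shows that the change can be much larger than the strong convexity constant $\mu$. Curvature of order $\lambda$ in a small ball of radius $\ell$ creates a slope of order $\lambda\ell$. This slope can be removed over a longer distance $d$ without losing convexity, provided $\lambda\ell$ is small compared to $\mu d$.

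**Lemma 4.1.** *There are absolute constants $K\ge2$ and $0<c_0\le1/6$ with the following property. Let $0<\mu\le\lambda$ and $d>0$, and put $\ell=c_0\mu d/\lambda$. Let $E$ be a symmetric operator on a Euclidean space with $\|E\|\le\lambda$. Then there is a $C^\infty$ function $h$ on this space such that:*

1. *$h(0)=0$, $\nabla h(0)=0$ and $\nabla^2h(0)=K\lambda I+E$;*
2. *$\nabla h(x)=0$ for $\|x\|\ge d/3$;*
3. *$\nabla^2h\succeq-\frac\mu2I$ everywhere;*
4. *$\|D^i\nabla^2h\|\le C_i\lambda\ell^{-i}$ for all $i\ge0$, where $C_i$ depends only on $i$.*

**Proof.** Fix a smooth nonincreasing function $\chi$ on $[0,\infty)$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. On $\{\|x\|\ge1/2\}$, each derivative of positive order of the Euclidean norm has a bound independent of the dimension. Hence the function
$$h^{(1)}(x)=\tfrac12\langle x,Ex\rangle\chi(2\|x\|/\ell)$$
satisfies statement 4, by scaling. It vanishes for $\|x\|\ge\ell$. Choose an absolute constant $K\ge2$ such that $\|\nabla^2h^{(1)}\|\le K\lambda$.

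Put $X(t)=\int_0^t\chi$, so that $0\le X\le2$ and $X(t)=t$ on $[0,1]$. Set $c_0=1/(24K\|\chi'\|_\infty)$ and define
$$h^{(2)}(x)=\psi(\|x\|),\qquad\psi(0)=0,\quad\psi'(t)=K\lambda\ell\,X(t/\ell)\,\chi(6t/d).$$
Since $\ell\le d/6$, we have $h^{(2)}(x)=\frac12K\lambda\|x\|^2$ for $\|x\|\le\ell$. Thus $h=h^{(1)}+h^{(2)}$ satisfies statements 1 and 2, and $\nabla^2h\succeq0$ in this ball.

Outside the ball $h=h^{(2)}$. With $t=\|x\|$, its Hessian has eigenvalues $\psi'(t)/t\ge0$ and
$$\psi''(t)\ge-12K\|\chi'\|_\infty\lambda\ell/d=-\mu/2.$$
This proves statement 3.

Finally, $\nabla h^{(2)}(x)=K\lambda\ell\,U(x/\ell)\chi(6\|x\|/d)$, where $U(x)=X(\|x\|)x/\|x\|$. The map $U$ equals $x$ in the unit ball. It is bounded together with all its derivatives, uniformly in the dimension. The product rule and $\ell\le d$ give statement 4. ∎

Statement 4 bounds the increment of $D^k\nabla^2h$ over a distance $t$ by $C\lambda\ell^{-k}\min(1,t/\ell)$. Therefore
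$$\|\nabla^2h\|_s\le C_s\lambda\ell^{-s}\qquad\text{if }\ell\le1.\tag{8}$$

### 4.2 A lower bound for all span methods

**Theorem 4.2.** *For all $\zeta>1$, $s>0$ and $\epsilon>0$, there exist $L\in\mathcal F(\zeta,s,\epsilon)$ and $c>0$ such that every span method satisfies*
$$L(w_n)\ge cn^{-2\zeta_*}\qquad\text{for all }n\ge1.$$

**Proof.** The third row of Table 1 follows from (K1). For the other rows we use Nesterov's tridiagonal quadratics at all dyadic scales.

Let $j\ge j_0$, where $j_0$ will be large, and put $N_j=2^j$ and $\mu_j=(6N_j)^{-2}$. Let $B_j$ be the tridiagonal matrix of size $2N_j$ with diagonal entries $1/8$ and adjacent entries $-1/16$. Its eigenvalues are $\frac14\sin^2\frac{\pi i}{4N_j+2}$ for $1\le i\le 2N_j$, so
$$\mu_jI\preceq B_j\preceq\tfrac14I.$$
Let $z_j$ be proportional to $(2N_j,2N_j-1,\dots,1)$, with a norm $d_j$ to be chosen. Only the first coordinate of $B_jz_j$ is nonzero. If $y$ is supported on the first $N_j$ coordinates, then
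$$\|y-z_j\|^2\ge d_j^2\,\frac{\sum_{i\le N_j}i^2}{\sum_{i\le2N_j}i^2}\ge\frac{d_j^2}8>\Big(\frac{d_j}3\Big)^2.\tag{9}$$

*Case 1: $\zeta\le3$ and $\zeta<1+2/s$.* Here $s\gamma<1$, so $\kappa:=s/(1+s-s\gamma)$ lies in $(0,1)$. Put
$$\lambda_j=\delta\mu_j^\kappa,\qquad d_j=c_1\lambda_j^\gamma.$$
We will choose $c_1\le1$, then $\delta\le1$, and then $j_0$. For large $j_0$ we have $\mu_j\le\lambda_j$. Let $h_j$ and $\ell_j$ be given by Lemma 4.1 with parameters $\mu_j,\lambda_j,d_j$ and $E=0$.

On $\bigoplus_j\mathbb R^{2N_j}$, set $w_*=(z_j)_j$, write $w-w_*=(e_j)_j$, and define
$$L(w)=\sum_j\Big[\tfrac12\langle e_j,B_je_j\rangle+h_j(e_j)\Big].$$
The $j$th summand is $\mu_j/2$-strongly convex and has minimum 0 at $e_j=0$. Its Hessian is at most $\frac14+C_0\lambda_j\le1$ for large $j_0$.

We have $A=\bigoplus_j(B_j+K\lambda_jI)$. Since $\lambda_j$ is a geometric progression,
$$\|P_\lambda w_*\|^2\le\sum_{j:\lambda_j\le\lambda}d_j^2\le\lambda^{2\gamma}$$
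for a suitable $c_1=c_1(\zeta,s)$. This gives (2). Next,
$$\lambda_j\ell_j^{-s}=(c_0c_1)^{-s}\delta^{1+s-s\gamma}$$
does not depend on $j$. For $i<s$ the numbers $\lambda_j\ell_j^{-i}$ are thus summable, which justifies termwise differentiation. The operator $\nabla^2R$ is block diagonal, with blocks $\nabla^2h_j(e_j)-\nabla^2h_j(0)$. Hence $\|\nabla^2R\|_s\le2\sup_j\|\nabla^2h_j\|_s$, and (8) gives (3) for small $\delta$.

Finally, $\mu_jd_j^2\asymp\mu_j^{1+2\kappa\gamma}=\mu_j^{\zeta_*}$.

*Case 2: $s<1$ and $\zeta\ge3$.* We add one coordinate and use the operators $E$ to make $w_*$ an eigenvector of $A$. Put
$$u=2^{-\zeta/2},\qquad\lambda_j=\delta\mu_j^s,\qquad d_j=u\lambda_j,\qquad g_j=u^{-1}\big(\tfrac12I-B_j-K\lambda_jI\big)z_j.$$
For any fixed $\delta>0$ and large $j_0$, we have $\mu_j\le\lambda_j$ and $\|g_j\|\le\lambda_j$. Apply Lemma 4.1 on $\mathbb R\oplus\mathbb R^{2N_j}$ with
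$$E_j=\begin{pmatrix}0&g_j^T\\ g_j&0\end{pmatrix}.$$
This gives a function $h_j$ with $\ell_j=c_0u\mu_j$.

On $\mathbb R\oplus\bigoplus_j\mathbb R^{2N_j}$, set $w_*=(u,(z_j)_j)$, write $w-w_*=(e_0,(e_j)_j)$, and define
$$L(w)=\tfrac12b_0e_0^2+\sum_j\Big[\tfrac12\langle e_j,B_je_j\rangle+h_j(e_0,e_j)\Big],\qquad b_0=\tfrac12-\sum_j\Big(K\lambda_j+\frac{\langle g_j,z_j\rangle}u\Big).$$
As $j_0\to\infty$, we have $b_0\to1/2$, while $\sum_j\lambda_j$ and $\sum_j\mu_j$ tend to 0. So for large $j_0$ we have $\nabla^2L\preceq I$ and
$$\langle\xi,\nabla^2L\,\xi\rangle\ge\Big(b_0-\tfrac12\sum_j\mu_j\Big)\xi_0^2+\tfrac12\sum_j\mu_j\|\xi_j\|^2\ge\tfrac12\sum_j\mu_j\|\xi_j\|^2.$$

The $j$th block of $Aw_*$ is $(B_j+K\lambda_jI)z_j+ug_j=z_j/2$. Its remaining coordinate is $u/2$, by the choice of $b_0$. Thus $Aw_*=w_*/2$. The measure $\rho$ is a single atom at $1/2$, of mass $\|w_*\|^2/2\le u^2=2^{-\zeta}$ for large $j_0$. This gives (2).

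For $\|w-w'\|=t$, statement 4 of the lemma yields
$$\|\nabla^2L(w)-\nabla^2L(w')\|\le C\sum_j\lambda_j\min(1,t/\ell_j)=\frac{C\delta}{(c_0u)^s}\sum_j\ell_j^s\min(1,t/\ell_j)\le C_{\zeta,s}\,\delta t^s.$$
The last step sums two geometric series and uses $0<s<1$. Also, $\sup\|\nabla^2R\|\le2C_0\sum_j\lambda_j$. So (3) holds for small $\delta$.

Here $\mu_jd_j^2\asymp\mu_j^{1+2s}=\mu_j^{\zeta_*}$.

*The loss of a span method.* In either case, fix $j$. We claim that for $n\le N_j$, the $j$th block of $w_n$ is supported on its first $n$ coordinates. This is true for $n=0$. Whenever it is true for $w_n$, inequality (9) and statement 2 of the lemma show that $\nabla h_j$ vanishes there. The $j$th block of $\nabla L(w_n)$ is then $B_je_j$, which is supported on the first $n+1$ coordinates. The claim follows by induction.

The lower bounds on the Hessian give $L(w)\ge\frac14\sum_j\mu_j\|e_j\|^2$. Take the least $j\ge j_0$ with $N_j\ge n$. By (9),
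$$L(w_n)\ge\mu_jd_j^2/32\gtrsim n^{-2\zeta_*}.\qquad∎$$

**The size of the perturbation matters at $s=1$.** Carry out Case 2 with just one block, of sufficiently large size $N_j\asymp n$ with $N_j\ge n$, and with $\lambda_j=\mu_j$. By (8), the resulting loss belongs to $\mathcal F(\zeta,1,C2^{\zeta/2})$ for an absolute constant $C$. It forces $L(w_n)\gtrsim n^{-6}$. Hence, for $s=1$ and $\zeta>3$, the smallness assumption in the next theorem cannot be removed.

### 4.3 The matching upper bound (Appendix B)

Call $\zeta$ *borderline* if $\zeta=3$, or if $s>1$ and $\zeta=\max(2,1+2/s)$.

**Theorem 4.3.** *Let $\zeta>1$ and $s,\epsilon>0$. If $s\ge1$ and $\zeta>3$, assume in addition that $\epsilon\le\epsilon_0(\zeta)$, for a suitable $\epsilon_0(\zeta)>0$. If $\zeta$ is not borderline, then for every $n\ge1$ there is a span method with predefined coefficients such that*
$$L(w_n)\lesssim n^{-2\zeta_*}\qquad\text{for all }L\in\mathcal F(\zeta,s,\epsilon).$$
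*If $\zeta$ is borderline, then for every $\eta>0$ the same holds with the bound $C_\eta n^{-2\zeta_*+\eta}$.*

For $\zeta<3$ or $s<1$, the method follows the minimizers of $L(w)+\frac\mu2\|w\|^2$ as $\mu$ decreases to order $n^{-2}$. For $s\ge1$ and $\zeta>3$, it repeatedly builds a quadratic model at the current point and solves the model approximately, each time starting from the origin.

### 4.4 Cumulative methods

**Theorem 4.4.** *Let $\zeta,s,\epsilon>0$ and $0<\eta<1$.*

1. *There exist $L\in\mathcal F(\zeta,s,\epsilon)$ and $c>0$ such that every cumulative method has $L(w_n)\ge cn^{-2-\eta}$ for all $n\ge1$.*
2. *For every $\nu>0$, there exist $L\in\mathcal F(\zeta,s,\epsilon)$ and $c>0$ such that $A$ is compact with eigenvalues $O(k^{-\nu})$, and every cumulative method has $L(w_n)\ge cn^{-2-\nu-\eta}$ for all $n\ge1$.*

*In both cases $R$ is convex, is $C^\infty$, and vanishes in a neighborhood of $w_*$.*

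For these methods, $\zeta$ is thus effectively capped at 1 in both accelerated exponents $2\zeta$ and $(2+\nu)\zeta$ of [VY].

**Proof.** Take a quadratic problem with operator $B$ and solution $v$. For statement 1 use (K1) with exponent $1+\eta/2$. For statement 2 use (K2) with exponent $1+\eta/(2+\nu)$. Rescale so that $\|B\|\le1$ and $\|v\|=1$. It suffices to prove $L(w_n)\ge c\,\mathcal E_n$, where $\mathcal E_n$ is the CG loss of this problem.

Let $\varphi$ be smooth and convex, with $\varphi'=-1$ on $(-\infty,1/3]$ and $\varphi=0$ on $[2/3,\infty)$. Put $u=2^{-\zeta/2}$. For $w=(x,y)$ with $x\in\mathbb R$, define
$$L(x,y)=\tfrac14(x-u)^2+\tfrac14\langle y,By\rangle+\delta\,\varphi\Big(\frac{x+\langle v,y\rangle}u\Big).$$
The last term vanishes near the minimizer $w_*=(u,0)$, so it equals $R$. We have $Aw_*=w_*/2$, and (2) holds. Since $\varphi''$ has compact support, $L\in\mathcal F(\zeta,s,\epsilon)$ for small $\delta>0$.

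Along any trajectory,
$$\nabla_yL(w_j)=\tfrac12By_j-k_jv,\qquad k_j=-\frac\delta u\,\varphi'\Big(\frac{x_j+\langle v,y_j\rangle}u\Big)\ge0.$$
By (6) and induction, $y_n=q_n(B)v$ for polynomials $q_n$ of degree at most $n$, with
$$q_0=0,\qquad q_{n+1}(0)=q_n(0)+\sum_{j\le n}t_{nj}k_j.$$
In particular, $q_n(0)$ is nondecreasing.

Let $N\le\infty$ be the first index with $\|w_N\|>u/5$. For $n<N$ the loss is at least $\frac14(4u/5)^2$, which suffices because $\mathcal E_n\le\frac12$.

Suppose that $N<\infty$. For $j<N$, the argument of $\varphi$ is at most $\sqrt2/5<1/3$, so $k_j=\delta/u$. Also, $\|\nabla L(w_j)\|\le\|w_j-w_*\|\le6u/5$. Since $\|w_N\|>u/5$, it follows that $\sum_{n<N}\sum_{j\le n}t_{nj}\ge1/6$. Therefore $q_n(0)\ge\delta/(6u)$ for every $n\ge N$, and
$$L(w_n)\ge\tfrac14\|B^{1/2}q_n(B)v\|^2\ge\tfrac12q_n(0)^2\mathcal E_n\ge\frac{\delta^2}{72u^2}\,\mathcal E_n.\qquad∎$$

### 4.5 Jacobi scheduled Heavy Ball: resonance (Appendix C)

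Fix $\zeta>0$, $0<s\le1$, and a schedule (7) with $r>3/2$. Put $\lambda=3/(2r)<1$ and $w_*=\lambda^{(\zeta-1)/2}$. On the real line, consider
$$L^\delta(w)=\frac\lambda2(w-w_*)^2+\delta\int_0^{w-w_*}\frac{|x|^{1+s}}{(1+x^2)^{s/2}}\,dx.\tag{10}$$
The derivative of the integrand vanishes at 0, is bounded by 2 in modulus, and is $s$-Hölder. So for small $|\delta|$, the loss belongs to $\mathcal F(\zeta,s,C|\delta|)$ and has condition number $1+O(|\delta|)$. For $s=1$ it is real analytic, and $\|\nabla^2R\|_{s'}=O(|\delta|)$ for every $s'$.

**Theorem 4.5.** *Apply HB with schedule (7), where $a,b>-\frac12$ and $r>\frac32$, to the loss (10), starting at $w_0=0$.*

1. *If $s(a+\frac12)\le1$, then for one of the two signs and all sufficiently small $\delta\ne0$ of that sign, there is $c>0$ such that $L^\delta(w_{n-1})+L^\delta(w_n)\ge e^{cn}$ for all large $n$.*
2. *If $s(a+\frac12)>1$, then $L^\delta(w_n)=O(n^{-2a-1})$ for all sufficiently small $|\delta|$.*

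The schedule $(\zeta,0,2)$ thus diverges under an arbitrarily weak analytic perturbation when $\zeta\le1/2$. For larger $\zeta$, it diverges under a perturbation of Hölder order $s=2/(2\zeta+1)$. The starting point and the minimizer stay fixed as $\delta\to0$.

At this value of $\lambda$, the unperturbed iterates oscillate with period close to 3 and amplitude of order $n^{-a-1/2}$. The relative effect of the perturbation in one period is of order $|\delta|n^{-s(a+1/2)}$. These effects do not cancel, and the threshold is the point where their sum becomes infinite.

## 5 Conclusion

For $\zeta>1$, the exponent $2\zeta$ survives sufficiently weak perturbations of Hölder order $s$ that keep the loss convex exactly when $s\ge1$ and $\zeta\ge1+2/s$. In all other cases, Table 1 gives the smaller exponent that replaces it. No nonnegative schedule of GD or HB attains the optimal exponent in any of these cases.

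Several questions remain open. We have not determined possible logarithmic factors at the borderline values of $\zeta$, or the optimal rate of span methods under an additional eigenvalue decay condition. Our method for $s\ge1$ and $\zeta>3$ uses finite differences in exact arithmetic, so a numerically stable version would be useful. Finally, Theorem 4.5 requires $r>3/2$ and does not cover the value $r=1$ used in the experiments of [VY].

## Appendix A. Related work

**Quadratic problems.** Optimal rates under source conditions go back to Nemirovskiy and Polyak (1984), and Jacobi schedules to Brakhage (1987). Condition (2), the family (7) and the question studied here come from [VY]. De Sa et al. (2026) extend that framework to stochastic gradients, still for least squares. The blocks in Theorem 4.2 are the classical examples of Nesterov (2003). We do not know of an earlier lower bound for all span methods that separates quadratic from nearly quadratic convex problems under (2).

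**Nonlinear regularization.** Source conditions on the derivative at the solution are standard for nonlinear ill-posed equations. Bias estimates for monotone equations were obtained by Liu and Nashed (1998), by Tautenhahn (2002), and, through approximate source conditions, by Boţ and Hofmann (2016). Kokurin (2014) studies power rates of Tikhonov's scheme for general smooth functionals. Inequality (13) and Case 1 of Proposition B.1 follow the comparison argument of this literature, and we do not claim them as new. Theorem 4.2 shows that the resulting exponent limits every span method. For $s>1$ we also use positivity of the Hessian, in the manner of Glaeser (1963).

Section B.2 is a gradient-only version of iteratively regularized Newton methods; see Bakushinsky and Kokurin (2004). The benefit of pulling Landweber iterates towards the initial point was observed by Scherzer (1998). In statistical learning, Marteau-Ferey et al. (2019) combine a source condition at the minimizer with generalized self-concordance. That assumption controls the Hessian multiplicatively, unlike (3).

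**Heavy Ball beyond quadratics.** Cycles of HB with constant parameters were found by Lessard et al. (2016) and Goujaud et al. (2023). The preprint arXiv:2612.10227 constructs such cycles for analytic perturbations of a quadratic. For predefined variable schedules, Ma and Zhang (2026) prove the lower bound $\Omega(n^{-(1+\sqrt5)/2}/\log n)$ on smooth convex functions. Their examples depend on the schedule and have discontinuous Hessians. Theorem 4.4 concerns a much smaller class of losses, and one function works for all cumulative methods, including adaptive ones.

Third-order resonance is a known source of instability in Verlet-type integrators; see Ma, Izaguirre and Skeel (2003). Theorem 4.5 determines, for the losses (10), when it overcomes the vanishing damping of a Jacobi schedule.

## Appendix B. Proof of Theorem 4.3

The borderline cases follow from the others by (4), applied with a slightly smaller $\zeta$, since $\zeta_*$ is continuous in $\zeta$. Assume from now on that $\zeta$ is not borderline. Put $\gamma_*=(\zeta_*-1)/2$ and, in this appendix, $\mu_k=4^{-k}$.

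It suffices to compute, with $O(2^k)$ gradients and predefined coefficients, a point $x_k$ such that
$$\|x_k-w_*\|\lesssim\mu_k^{\gamma_*}.\tag{11}$$
Indeed, by (K3), a further $2^k$ steps of NAG give a loss $\lesssim\mu_k^{1+2\gamma_*}=(2^k)^{-2\zeta_*}$. We take the largest $k$ that fits into $n$ steps. If none fits, we return 0, whose loss is $\lesssim1$ by (5).

### B.1 The case $\zeta<3$ or $s<1$

Let $w(\mu)$ be the minimizer of $L_\mu(w)=L(w)+\frac\mu2\|w\|^2$.

**Proposition B.1.** *If $\zeta$ is not borderline, and $\zeta<3$ or $s<1$, then $\|w(\mu)-w_*\|\lesssim\mu^{\gamma_*}$ for $0<\mu\le1$.*

**Proof.** For $\gamma<1$ put $\kappa=\min\{1,\,s/(1+s-s\gamma)\}$, so that $\gamma_*=\kappa\gamma$. The choice $\lambda=\mu^\kappa$ satisfies
$$\mu\le\lambda,\qquad\mu\le\lambda^{1+1/s-\gamma}.\tag{12}$$
For any $0<\lambda\le1$, put $v=A^{-1}(I-P_\lambda)w_*$ and $z=w_*-\mu v$. Then
$$\nabla L_\mu(z)=\mu P_\lambda w_*-\mu^2v+\nabla R(z).$$
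Strong convexity gives $\|w(\mu)-z\|\le\|\nabla L_\mu(z)\|/\mu$. Hence
$$\|w(\mu)-w_*\|\le\|P_\lambda w_*\|+2\mu\|v\|+\|\nabla R(z)\|/\mu.\tag{13}$$
If $\gamma<1$ and $\lambda=\mu^\kappa$, then $\|v\|\lesssim\lambda^{\gamma-1}$ by (5). With (12), this gives
$$\|P_\lambda w_*\|+\mu\|v\|+\mu^s\|v\|^{1+s}\lesssim\lambda^\gamma=\mu^{\gamma_*}.\tag{14}$$

*Case 1: $s\le1$.* Here $\|\nabla R(z)\|\le\epsilon\|\mu v\|^{1+s}$. For $\gamma<1$, the claim follows from (13) and (14). For $\gamma>1$ we have $s<1$ and $\|v\|\lesssim1$. With $\lambda=\mu$, the right side of (13) is then $\lesssim\mu^s=\mu^{\gamma_*}$.

*Case 2: $1<s\le2$.* Here $\gamma<1$ and $\gamma\ne1/s$. Let $T=D^3L(w_*)$. Then
$$\nabla R(z)=\tfrac12\mu^2T[v,v,\cdot]+O(\|\mu v\|^{1+s}).$$
By (13) and (14), it remains to show that $\mu\|T[v,v,\cdot]\|\lesssim\lambda^\gamma$ for $\lambda=\mu^\kappa$.

Let $x$ and $y$ be unit vectors with $y\in\operatorname{Ran}P_\Lambda$, where $\Lambda>0$. By convexity, for all real $t$,
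$$0\le\langle y,\nabla^2L(w_*+tx)y\rangle\le\Lambda+tT[y,y,x]+\epsilon|t|^s.$$
Taking $t=\pm\Lambda^{1/s}$ and polarizing, we obtain
$$\|T[y,y',\cdot]\|\lesssim\Lambda^{1-1/s}\|y\|\|y'\|\qquad(y,y'\in\operatorname{Ran}P_\Lambda).$$
Split $v$ into spectral components $v_i$ in $(2^i\lambda,2^{i+1}\lambda]$, where $i\ge0$ and $2^i\lambda<1$. They satisfy $\|v_i\|\lesssim(2^i\lambda)^{\gamma-1}$. Therefore
$$\|T[v,v,\cdot]\|\lesssim\sum_{i\le j}(2^i\lambda)^{\gamma-1}(2^j\lambda)^{\gamma-1/s}\lesssim\lambda^{\gamma-1}\max(1,\lambda^{\gamma-1/s}).$$
Multiplying by $\mu$ and using (12) gives the required bound.

*Case 3: $s>2$.* Here $\gamma<1$ and $\gamma\ne1/2$. If $\gamma>1/2$, then $\gamma_*=\gamma$, and the claim follows from (4) and Case 2 with $s=2$.

Let $\gamma<1/2$. Write $w(\mu)-w_*=de$ with $\|e\|=1$; we may assume $d>0$. Put
$$\varphi(t)=\langle e,\nabla^2L(w_*+te)e\rangle\ge0,\qquad\Lambda=\varphi(0).$$
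Pairing the equation $\nabla L_\mu(w(\mu))=0$ with $e$ gives
$$\int_0^d\varphi+\mu d=-\mu\langle w_*,e\rangle.$$
In particular $\Lambda>0$, because $w_*\perp\ker A$. By (5),
$$|\langle w_*,e\rangle|\le\|P_\Lambda w_*\|+\Lambda^{1/2}\|A^{-1/2}(I-P_\Lambda)w_*\|\lesssim\Lambda^\gamma.$$
Hence $d\lesssim\Lambda^\gamma$ and $\int_0^d\varphi\lesssim\mu\Lambda^\gamma$.

Let $Q$ be the Taylor polynomial of $\varphi$ at 0 of degree $\lceil s\rceil-1$, so that $|\varphi(t)-Q(t)|\le\epsilon t^s$ for $t\ge0$. All norms on polynomials of this degree are equivalent. So for $0<\tau\le d$,
$$\Lambda=Q(0)\lesssim\frac1\tau\int_0^\tau|Q|\le\frac1\tau\int_0^d\varphi+\epsilon\tau^s.$$
Take $\tau=\min(d,c\Lambda^{1/s})$, with $c$ small enough to absorb the last term. We get $\tau\lesssim\mu\Lambda^{\gamma-1}$.

If $\tau=d$, then $d\lesssim\min(\Lambda^\gamma,\mu\Lambda^{\gamma-1})\le\mu^\gamma$. Otherwise $\Lambda^{1+1/s-\gamma}\lesssim\mu$, and so $d\lesssim\mu^{s\gamma/(1+s-s\gamma)}$. In both cases $d\lesssim\mu^{\kappa\gamma}$. ∎

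**The algorithm.** Put $x_0=0$. Obtain $x_k$ by $24\cdot2^k$ steps of NAG on $L_{\mu_k}$, started at $x_{k-1}$. Since $\nabla L_\mu(w)=\nabla L(w)+\mu w$, this is a span method with predefined coefficients.

By (K3) with $\Lambda=2$ and strong convexity, $\|x_k-w(\mu_k)\|\le\frac18\|x_{k-1}-w(\mu_k)\|$. Thus
$$\|x_k-w_*\|\le\tfrac18\|x_{k-1}-w_*\|+\tfrac98\|w(\mu_k)-w_*\|.$$
Since $\gamma_*\le1$ here, Proposition B.1 gives (11) by induction. The total cost of $x_k$ is $O(2^k)$.

### B.2 The case $s\ge1$ and $\zeta>3$

Now $\gamma_*=\gamma>1$, and $\nabla^2L$ is $2\epsilon$-Lipschitz by (4). We assume $\epsilon\le1$. The constants in this section depend only on $\zeta$.

Fix an integer $m>\gamma$. For $k\ge1$, put $N=2^k$ and $\mu=\mu_k=N^{-2}$, and define polynomials $p,q$ by
$$p(\sin^2\vartheta)=\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^{2m},\qquad q(t)=\frac{1-p(t)}t.$$
Then $\deg p<mN$, $p(0)=1$, and $0\le p(t)\le\min\{1,(\mu/t)^m\}$ on $[0,1]$. Consequently, on $[0,1]$,
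$$t^ip(t)\le\mu^i\quad(0\le i\le m),\qquad|q(t)|\le2m^2/\mu.\tag{15}$$
The second bound follows from Markov's inequality for $p'$.

Put $x_0=0$. Given $x=x_{k-1}$, let $H=\nabla^2L(x)$ and $\Delta=\|x-w_*\|$, and consider
$$x^+=q(H)\big(Hx-\nabla L(x)\big).$$
By Taylor's formula, $Hx-\nabla L(x)=Hw_*+\xi$ with $\|\xi\|\le\epsilon\Delta^2$. Hence
$$x^+-w_*=-p(H)w_*+q(H)\xi.$$
Let $y=(I-P_\mu)w_*$. Telescoping $A^m-H^m$ gives
$$y=H^mA^{-m}y+\sum_{i=0}^{m-1}H^i(A-H)A^{-1-i}y.$$
We have $\|A-H\|\le2\epsilon\Delta$ and $\mu^i\|A^{-1-i}y\|\le\|A^{-1}y\|$. By (15) and (5),
$$\|p(H)w_*\|\le\|P_\mu w_*\|+\mu^m\|A^{-m}y\|+2m\epsilon\Delta\|A^{-1}y\|\lesssim\mu^\gamma+\epsilon\Delta.$$
So any point $x_k$ within distance $\mu^\gamma$ of $x^+$ satisfies
$$\|x_k-w_*\|\le C\big(\mu^\gamma+\epsilon\Delta+\epsilon\Delta^2/\mu\big).$$
By (5), we may also assume $C\ge\|w_*\|$. Choose $\epsilon_0\le1$ such that $\epsilon_0(2C4^\gamma+4C^216^\gamma)\le1$. Since $\gamma>1$, induction gives $\|x_k-w_*\|\le2C\mu_k^\gamma$ for $\epsilon\le\epsilon_0$. This is (11).

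It remains to compute such an $x_k$ from gradients. Horner's rule evaluates $x^+$ using at most $mN$ products $Hv$. Replace each product by
$$\big(\nabla L(x+\tau v)-\nabla L(x)\big)/\tau.$$
This vector has norm at most $\|v\|$ and differs from $Hv$ by at most $\tau\|v\|^2$. The induction hypothesis gives $\|x\|\le3C$, so all intermediate vectors are bounded in terms of $\zeta$ and $k$. A sufficiently small $\tau=\tau(\zeta,k)>0$ therefore makes the total error at most $\mu^\gamma$. The resulting method has predefined coefficients, and stage $k$ uses $O(2^k)$ gradients. ∎

## Appendix C. Proof of Theorem 4.5

The constants here may depend on $a,b,r,s,\zeta$. They do not depend on $n$ or $\delta$ unless indicated.

**Step 1: reduction to a cyclic shift.** Put $\theta=a+\frac12>0$. Expanding (7) gives
$$\alpha_n=2r(1-\theta/n)+O(n^{-2}),\qquad\beta_n=1-2\theta/n+O(n^{-2}).$$
Since $2r\lambda=3$, we have $1+\beta_n-\alpha_n\lambda=-(1-\theta/n)+O(n^{-2})$. Define
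$$y_n=n^\theta(w_n-w_*),\qquad Y_n=(y_{n-1},\,y_n,\,-y_{n-1}-y_n),$$
$$\omega(t)=t^s(1+t^2)^{-s/2},\qquad\Phi_n(y)=|y|\,\omega(n^{-\theta}|y|).$$
For $n\ge2$, the HB recursion becomes
$$f_n:=-(y_{n-1}+y_n+y_{n+1})=2r\delta\big(1+O(n^{-1})\big)\Phi_n(y_n)+O(n^{-2}\|Y_n\|).\tag{16}$$
In terms of the cyclic shift $S(p,q,t)=(q,t,p)$,
$$Y_{n+1}=S\big(Y_n+f_n(1,0,-1)\big).$$

The function $\omega$ is increasing and satisfies $\omega(t)\asymp\min(1,t^s)$ and $0\le t\omega'(t)\le\omega(t)$. Put
$$\omega_n=\omega(n^{-\theta}\|Y_n\|),\qquad\eta_n=|\delta|\omega_n+n^{-2}.$$
Then $|f_n|\le C\eta_n\|Y_n\|$. For small $|\delta|$ and large $n$, both $\|Y_n\|$ and $\omega_n$ therefore change by bounded factors over three steps. Since $S^3=I$,
$$\|Y_{n+3}-Y_n\|\le C\eta_n\|Y_n\|.\tag{17}$$

Suppose that $s\theta>1$. Fix a large $n_0$; then $\|Y_{n_0}\|$ is bounded uniformly for $|\delta|\le1$. As long as $\|Y_n\|\le2\|Y_{n_0}\|$, the sum of the $\eta_n$ from $n_0$ onwards is at most $C(|\delta|+1/n_0)$. For small $|\delta|$, the inequality $\|Y_{n+1}\|\le(1+C\eta_n)\|Y_n\|$ then shows by induction that $Y_n$ stays bounded. This proves statement 2.

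**Step 2: a monotone quantity.** The cubic $V(p,q,t)=(p-q)(q-t)(t-p)$ is invariant under $S$. On the plane $p+q+t=0$, its derivative along $(1,0,-1)$ is $3(2q^2-p^2-t^2)$. Hence
$$V(Y_{k+1})-V(Y_k)=3f_k\big(3y_k^2-\|Y_k\|^2\big)+O(\eta_k^2\|Y_k\|^3).$$
Sum this over $k=n,n+1,n+2$, and write $Y_n=(\xi_1,\xi_2,\xi_3)$. The values $y_n,y_{n+1},y_{n+2}$ equal $\xi_2,\xi_3,\xi_1$ up to $O(\eta_n\|Y_n\|)$. Moreover, $\Phi_k=(1+O(n^{-1}))\Phi_n$ and $|\Phi_n'(y)|\le2\omega(n^{-\theta}|y|)$. By (16),
$$V(Y_{n+3})-V(Y_n)=6r\delta\sum_{i<j}\big(\Phi_n(\xi_i)-\Phi_n(\xi_j)\big)(\xi_i^2-\xi_j^2)+O\Big(\big[|\delta|\omega_n(|\delta|+n^{-1})+n^{-2}\big]\|Y_n\|^3\Big).$$

Every term of the sum is nonnegative, because $\Phi_n(y)$ increases with $|y|$. Let $M=\max_i|\xi_i|\ge\|Y_n\|/\sqrt3$. The $\xi_i$ sum to zero, so the least of their moduli is at most $M/2$. Since $\Phi_n(M/2)\le\Phi_n(M)/2$, one of the terms is at least $\frac38\Phi_n(M)M^2\ge c\,\omega_n\|Y_n\|^3$.

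Put $W_n=\operatorname{sgn}(\delta)V(Y_n)$. For small $|\delta|$ and large $n$, we conclude that
$$W_{n+3}-W_n\ge\big(c|\delta|\omega_n-Cn^{-2}\big)\|Y_n\|^3.\tag{18}$$

**Step 3: $W_n$ becomes positive.** Assume $s\theta\le1$, and let all indices from now on be multiples of 3. For $\delta=0$, no $Y_n$ vanishes, because $w_0\ne w_*$ and $\beta_n>0$ for $n\ge1$. By (17) and $\sum n^{-2}<\infty$, this unperturbed sequence has a limit $Y_\infty\ne0$. Choose the sign of $\delta$ so that $\operatorname{sgn}(\delta)V(Y_\infty)\ge0$.

Let $\tau>0$ be small. Choose $n_1\ge\tau^{-2}$ such that $\|Y_{n_1}-Y_\infty\|<\tau^2$ for $\delta=0$. By continuity, the same holds for all small $|\delta|\le\tau$. Let $n_2$ be the first index with
$$|\delta|\sum_{n_1\le n<n_2}n^{-s\theta}\ge\tau.\tag{19}$$
It exists because $s\theta\le1$, and the left side of (19) is at most $2\tau$.

By (17) and induction, $\|Y_n-Y_\infty\|\le C\tau\le\|Y_\infty\|/2$ for $n_1\le n\le n_2$. In this range $\omega_n\asymp n^{-s\theta}$. Summing (18) therefore gives $W_{n_2}\ge c\tau-C\tau^2$, with constants independent of $\tau$. Fix $\tau$ so that this lower bound is a positive number $v$.

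**Step 4: exponential growth.** We have $\|Y_n\|^3\ge c|W_n|$, so $W_n\ge v$ implies $\omega_n\ge c_vn^{-s\theta}$. The sum in (19) is at most $n_2^{1-s\theta}(1+\log n_2)$. Hence, for $n\ge n_2$,
$$|\delta|n^{2-s\theta}\ge\frac{\tau n_2}{1+\log n_2}.$$
The right side tends to infinity as $\delta\to0$, because $n_2$ does. So for small $|\delta|$, the negative term in (18) is at most half of the positive term whenever $n\ge n_2$ and $W_n\ge v$.

By induction, $W_n$ increases for $n\ge n_2$. Using $s\theta\le1$ once more,
$$\log W_{n+3}-\log W_n\ge c_\delta\min\big(1,\,W_n^{s/3}/n\big),\qquad c_\delta>0.$$
We apply this inequality three times. First, divergence of the harmonic series gives $W_n\to\infty$. Second, the increments then eventually exceed every fixed multiple of $1/n$, so $W_n$ grows faster than every power of $n$. Third, the minimum then eventually equals 1, so $W_n$ grows exponentially.

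Thus $\|Y_n\|$ grows exponentially along multiples of 3, and by Step 1 along all indices. Since $L^\delta(w)\ge\frac\lambda4(w-w_*)^2$ for small $|\delta|$, statement 1 follows. ∎

## References

A. B. Bakushinsky and M. Yu. Kokurin. *Iterative Methods for Approximate Solution of Inverse Problems*. Springer, 2004.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2, 2009.

R. I. Boţ and B. Hofmann. Conditional stability versus ill-posedness for operator equations with monotone operators in Hilbert space. *Inverse Problems*, 32, 2016.

H. Brakhage. On ill-posed problems and the method of conjugate gradients. In *Inverse and Ill-Posed Problems*, 1987.

C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271, 2026.

G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 13, 1963.

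B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

*Heavy-ball acceleration beyond quadratics via Verlet energies*. Preprint, arXiv:2612.10227, 2026.

M. Yu. Kokurin. Conditions of sourcewise representability and power estimates of convergence rate in Tikhonov's scheme for solving ill-posed extremal problems. *Izv. Vyssh. Uchebn. Zaved. Mat.*, no. 7, 72–82, 2014.

L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26, 2016.

F. Liu and M. Z. Nashed. Regularization of nonlinear ill-posed variational inequalities and convergence rates. *Set-Valued Analysis*, 6, 1998.

J. Ma and J. Zhang. A lower bound for the Heavy-Ball method on smooth convex functions. arXiv:2609.08656, 2026.

Q. Ma, J. A. Izaguirre and R. D. Skeel. Verlet-I/r-RESPA/Impulse is limited by nonlinear instabilities. *SIAM J. Sci. Comput.*, 24:1951–1973, 2003.

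U. Marteau-Ferey, D. Ostrovskii, F. Bach and A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.

A. S. Nemirovskiy and B. T. Polyak. Iterative methods for solving linear ill-posed problems under precise information, I and II. *Izv. Akad. Nauk SSSR Tekhn. Kibernet.*, nos. 2–3, 1984.

Yu. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR*, 269:543–547, 1983.

Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2003.

O. Scherzer. A modified Landweber iteration for solving parameter estimation problems. *Appl. Math. Optim.*, 38, 1998.

U. Tautenhahn. On the method of Lavrentiev regularization for nonlinear ill-posed problems. *Inverse Problems*, 18, 2002.

[VY] M. Velikanov and D. Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. *J. Mach. Learn. Res.*, 25, 2024. arXiv:2202.00992.
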